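# The Minimax Value of Unlabeled Data for Bounded Correction of a Frozen Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen mixture-of-experts (MoE) can be corrected after deployment by adjusting an offset and a gain for each of its $K$ experts. We determine how much unlabeled covariates can help, assuming bounded expert outputs, offsets and gains, and sub-Gaussian noise. The router and the covariate distribution are arbitrary. Suppose that $n$ of $N$ covariates are labeled, at most $s$ experts are active per input, the correction model is well specified, and a learner who knows the covariate distribution can attain squared risk $\varepsilon$. For $C/n\le\varepsilon\le\min\{1,K/n\}$, the minimax risk without that knowledge is, up to logarithmic factors,

$$\min\Big\{1,\ s\varepsilon,\ \varepsilon+\varepsilon^{3/5}(K/N)^{2/5}\Big\}.$$

Hence the largest factor by which unlabeled data can reduce the risk is $\min\{s,n,K^{2/5}\}$, again up to logarithms. The estimator attaining the exponent $2/5$ adapts to $\varepsilon$ and tolerates bounded misspecification, but it is not computationally efficient. Estimators that stay inside the bounded correction class cannot attain this exponent.

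## 1 Introduction

A deployed MoE often makes errors that differ from one expert to another. Anonymous (2027) propose to correct these errors from the routing weights and expert outputs alone. Their method, ATF-kNN, fits $2K$ coefficients to a few labeled residuals and to many residuals imputed on unlabeled inputs. Imputation helps on some of their benchmarks and not on others. Their risk bound needs a well-conditioned readout and an effective sample size of at least order $K$, and it comes with no lower bound. It therefore leaves open what the unlabeled inputs are worth, especially for the large sparse mixtures that they name as future work.

In low-dimensional linear regression, unlabeled data mainly help when the model is misspecified. A large MoE offers another mechanism. If each input averages many experts from one group, the average error of that group matters much more than the error of any member. Unlabeled inputs reveal the groups, and a few labels then suffice. This requires no assumption that experts in a group have similar errors.

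We measure the effect against an oracle that knows the covariate distribution. Throughout, expert outputs and correction coefficients are bounded and the noise is sub-Gaussian. Our contributions are:

1. We construct one estimator whose risk, for every router and covariate distribution, is at most $\varepsilon+\varepsilon^{3/5}(K/N)^{2/5}$ up to logarithms, plus six times the approximation error. Here $\varepsilon$ is the oracle risk. No eigenvalue, load-balancing or smoothness condition is used, and $K$ may far exceed $N$.
2. In the well-specified model, we show that labeled-only ridge regression is within a factor $O(s)$ of the oracle. We also prove a lower bound that matches the better of the two estimators, or the trivial constant bound, up to logarithms.
3. We prove a larger lower bound, with $\sqrt{\varepsilon K/N}$ in place of $\varepsilon^{3/5}(K/N)^{2/5}$, for estimators that return a member of the bounded correction class.

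## 2 Related Work

**Semi-supervised regression and MoE theory.** Chakrabortty & Cai (2018) and Azriel et al. (2022) use unlabeled covariates to reduce the variance of a misspecified linear fit. Ghosh et al. (2026) show that the worst-case cost of fitting an MoE grows linearly in $K$, even under sparse routing. Our benchmark is the optimal risk under the actual deployment distribution, which can be far below $K/n$.

**Competing with a known marginal.** Benedek & Itai (1991) study learning under a fixed distribution, and Ben-David et al. (2008) use it to formalize the value of unlabeled data. Darnstädt et al. (2013) construct classification problems where this value is unbounded. Dughmi & Pour (2026) compete in binary classification with the error rates that can be certified from unlabeled data. Like them, we pool the labeled, unlabeled and query points. For our regression class we compete with the full oracle risk and determine the loss at every $N$.

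**Techniques.** Estimated coordinate weights, and the masking of rare symbols by frequent ones, come from distribution testing (Valiant, 2011; Diakonikolas & Kane, 2016). Deleting the diagonal of a Gram matrix is an established spectral device (Koltchinskii & Giné, 2000; Florescu & Perkins, 2016). Lemma 6 adapts the Gaussian-prior argument of Juditsky & Nemirovski (2018). Lemma 11 uses the vector-squaring idea behind the comparison of signed and unsigned threshold rank in Anderson et al. (2025). Our last step is progressive-mixture aggregation (Catoni, 2004). The main new ingredients are two spectral bounds for truncated routing weights, derived from the oracle risk alone.

## 3 Methodology

### 3.1 Deployment Setting and Oracle Risk

The teacher is $\hat f(x)=\sum_{k=1}^K\pi_k(x)\mu_k(x)$, where $\pi(x)$ is a probability vector. It is *top-$s$* if $\pi(x)$ always has at most $s$ nonzero entries. We observe $N$ independent covariates from a distribution $P$. For $n\le N$ of them we also observe the residual

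$$Z_i=Y_i-\hat f(X_i)=g(X_i)+\xi_i .$$

The risk of the corrected predictor $\hat f+\hat g$ is $\mathbb E\|\hat g-g\|^2$. Norms and inner products of functions are taken in $L^2(P)$.

**Assumption 1 (Scale).** We have $|\mu_k|\le1$ and $|g|\le1$. Given the covariates, the $\xi_i$ are independent, with $\mathbb E e^{t\xi_i}\le e^{t^2/2}$ for all $t$.

The correction class is

$$\mathcal F=\Big\{\sum_k\pi_k(a_k+a_k'\mu_k):\ |a_k|+|a'_k|\le1\Big\}.$$

Let $d=2K$, and let $\phi(x)\in\mathbb R^d$ list the numbers $\pi_k(x)(1\pm\mu_k(x))/2$. These features span the correction space of Anonymous (2027). Moreover, $\phi(x)$ is a probability vector, and

$$\mathcal F=\{f_\theta=\langle\theta,\phi\rangle:\ \|\theta\|_\infty\le1\}.$$

For a given teacher and $P$, the *oracle risk* is

$$\mathcal R^\star=\inf_{\hat g}\ \sup_{g\in\mathcal F,\ \text{noise}}\mathbb E\|\hat g-g\|^2,$$

where $\hat g$ uses $n$ labeled examples and may depend on $P$. Estimators may be randomized.

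The letters $c,C$ denote universal positive constants. Set $L=C_0\log(2KN)$ for a sufficiently large universal $C_0$. The notation $\tilde O$ hides a factor $CL^C$.

### 3.2 The Estimator

Assume $n\ge3$. Form three disjoint blocks of $\lfloor N/3\rfloor$ covariates, the third containing $\lfloor n/3\rfloor$ labeled points, and ignore all other labels. In this subsection, $N$ and $n$ denote these reduced sizes. The *pool* $\mathcal T$ is the third block together with the query point. Write $\|v\|_{\mathcal T}^2$ for the mean square of $v\in\mathbb R^{\mathcal T}$, and $\operatorname{clip}$ for truncation to $[-1,1]$.

Run Steps 1–3 for every $A\in\{1,2,4,\dots\}$ with $A\le2d$.

**Step 1: Locate the hard inputs.** Start from the subspace $E=\{0\}$ of $\mathbb R^d$ and scan $\lceil n/A\rceil$ points of the first block. Whenever $\operatorname{dist}(\phi(X_i),E)^2>A^{-3}$, add $\phi(X_i)$ to the span. With the final $E$, set

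$$\mathcal H=\{x:\operatorname{dist}(\phi(x),E)^2>A^{-3}\}.$$

**Step 2: Truncate and rescale the readout.** Summing over the second block, set

$$b_k=A^{-2}+\sum_i\phi_k(X_i)\mathbf 1_{\mathcal H}(X_i),\qquad q_k=\frac{Lb_k}{N},\qquad Q=\sum_kq_k .$$

Define $\tilde\phi_k=\min\{\phi_k,b_k\}\mathbf 1_{\mathcal H}$ and $\psi_k=\tilde\phi_k/\sqrt{q_k}$.

**Step 3: List plausible residual vectors.** On the pool, let $H_{ij}=\langle\psi(X_i),\psi(X_j)\rangle$ for $i\ne j$, and $H_{ii}=0$. For $0\le j\le N+1$, let $\mathcal C(A,j)$ consist of the vectors $v\in[-1,1]^{\mathcal T}$ with two properties:

- On the pool points outside $\mathcal H$, $v$ agrees with some member of $\mathcal F$.
- On some set $S$, obtained by deleting at most $j$ points from $\mathcal T\cap\mathcal H$, we have $v=\operatorname{clip}(y)$ for a vector $y\in\mathbb R^S$ with

$$yy^\top\preceq Q\Big(H_S+\frac{2LN}{A}I\Big).\tag{1}$$

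Here $H_S$ is the principal submatrix indexed by $S$.

**Step 4: Aggregate with the labels.** For each nonempty $\mathcal C(A,j)$ and each $\eta\in\{1/N,2/N,\dots,1\}$, take a smallest $\eta$-cover in $\|\cdot\|_{\mathcal T}$ with centers in $[-1,1]^{\mathcal T}$. Make these choices after putting the pool in random order, so that all pool points are treated alike. Let the prior $\rho$ pick $(A,j,\eta)$ uniformly and then a center uniformly. Number the labeled points $1,\dots,n$ and put

$$\rho_t(v)\propto\rho(v)\exp\Big\{-\tfrac14\sum_{i<t}(Z_i-v_i)^2\Big\}.$$

The prediction $\hat g$ is the mean of $v_{\rm query}$ under $n^{-1}\sum_{t=1}^n\rho_t$.

## 4 Theoretical Analysis

**Theorem 1 (Oracle comparison).** *Under Assumption 1, for every teacher, every $P$ and all $N\ge n\ge3$, the estimator of Section 3.2 satisfies*

$$\mathbb E\|\hat g-g\|^2\le6\inf_{f\in\mathcal F}\|f-g\|^2+\tilde O\Big(\mathcal R^\star+(\mathcal R^\star)^{3/5}(K/N)^{2/5}\Big).$$

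In particular, $N\ge K/\mathcal R^\star$ covariates replace knowledge of $P$ up to logarithmic factors. Sparse routing gives a second guarantee, which uses no unlabeled data.

**Theorem 2 (Sparse routing).** *Suppose Assumption 1 holds, the teacher is top-$s$, and $g\in\mathcal F$. If $\hat\theta$ minimizes $\sum_{i\le n}(Z_i-f_\theta(X_i))^2+\|\theta\|_2^2$ over $\mathbb R^d$, then $\mathbb E\|f_{\hat\theta}-g\|^2\le132\,s\,\mathcal R^\star$.*

These two bounds, together with the bound $1$ for $\hat g=0$, are optimal in the following sense.

**Theorem 3 (Matching lower bound).** *Let $N\ge n$, $s\ge1$ and $C/n\le\varepsilon\le\min\{1,K/n\}$. There is a top-$s$ teacher with $K$ experts and $|\mu_k|\le 1$ with the following property. For every estimator, even one that knows the teacher completely, there are a distribution $P$ with $\mathcal R^\star\le\varepsilon$ and a residual $g\in\mathcal F$ such that, under standard Gaussian noise,*

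$$\mathbb E\|\hat g-g\|^2\ge c\min\Big\{1,\ s\varepsilon,\ \varepsilon+\varepsilon^{3/5}(K/N)^{2/5}\Big\}.$$

**Remark 1 (Origin of the exponent).** Suppose a fraction $p$ of the inputs fall into two groups, and each averages about $t$ experts from its own group's large set. The oracle's error is about $\varepsilon=p/t$. A new input shares about $pNt^2/K$ of these experts with the sample. Adding $t$ uninformative experts per input creates random overlaps that fluctuate by $\sqrt t$. The group stays hidden while $pNt^{3/2}\lesssim K$, that is, while $p\lesssim\varepsilon^{3/5}(K/N)^{2/5}$.

Define the price of not knowing $P$ by

$$\mathsf V=\sup_{\text{top-}s\text{ teachers}}\ \inf_{\hat g}\ \sup_{P,\ g\in\mathcal F,\ \text{noise}}\frac{\mathbb E\|\hat g-g\|^2}{\mathcal R^\star}.$$

**Corollary 4 (Value of unlabeled data).** *Under Assumption 1, for $N\ge n\ge3$, we have $cv\le\mathsf V\le\tilde O(v)$, where*

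$$v=\min\{s,\ n,\ 1+(Kn/N)^{2/5}\}.$$

*With no unlabeled data ($N=n$), $v$ is of order $\min\{s,n,K^{2/5}\}$.*

For example, take $K\asymp n^{5/2}$ and $s\ge n$. There is then a family of well-specified problems on which every labeled-only estimator has constant worst-case risk, while $Kn$ covariates bring the risk down to $\tilde O(1/n)$.

**Proposition 5 (Cost of staying in the class).** *For estimators with values in $\mathcal F$, Theorem 3 holds with the bound $c\min\{1,\ s\varepsilon,\ \varepsilon+\sqrt{\varepsilon K/N}\}$.*

Appendix A contains the proofs. The argument for Theorem 1 has three parts. First, a small oracle risk implies that $\mathcal F$ is close to a low-dimensional space, in a sense described by unknown coordinate weights. These weights need not be learnable when $N\ll K$. Second, Steps 1–2 supply substitute weights at the price of truncating the features. Third, we use the nonnegativity of the features to control the spurious directions that truncation creates.

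## 5 Discussion and Conclusion

In the bounded, well-specified model, the worst-case value of unlabeled data is governed by how many experts are active at once. For top-2 routing, no use of unlabeled inputs improves the worst-case risk over $\mathcal F$ of ridge regression by more than a constant factor, whatever $K$ and $P$ are. With many active experts the gain can be polynomial, and its largest order in $K$ is $K^{2/5}$ up to logarithms.

Our bounds hold in expectation, and they normalize the noise and the correction to the same scale. We have not optimized the logarithmic factors. The estimator computes minimal covers, and we do not know whether a polynomial-time method attains the same rate.

## Appendix A: Proofs

Write $\Sigma=\mathbb E\phi\phi^\top$. We use the matrix Chernoff bound (Tropp, 2012) in the following form. If $\zeta_1,\dots,\zeta_M\in\mathbb R^D$ are i.i.d. and $\|\zeta_i\|^2\le R$, then with probability at least $1-De^{-L}$,

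$$\sum_i\zeta_i\zeta_i^\top\preceq8\big(M\,\mathbb E\zeta\zeta^\top+RL\,I\big).\tag{2}$$

This follows from the usual statement after whitening by the matrix in parentheses. We take $C_0$ large enough that $(d+N+1)e^{-L/8}\le N^{-2}$.

### A.1 Structure Implied by the Oracle Risk

Take Gaussian noise, and give the coordinates of $\theta$ independent cosine-squared priors on $[-1,1]$. Each has Fisher information below $10$. The van Trees inequality (Gill & Levit, 1995) gives $\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(n\Sigma+10I)^{-1}$. Projecting an estimator onto the span of the features does not increase its loss. Therefore

$$\mathcal R^\star\ge\operatorname{tr}\Sigma(n\Sigma+10I)^{-1},\qquad\mathcal R^\star\ge\frac1{n+10}.\tag{3}$$

The second bound is the same argument applied to the constant functions in $\mathcal F$.

**Lemma 6 (Weighted approximation).** *There are a number $\varepsilon\in[1/n,CL\mathcal R^\star]$, weights $w_k\ge\varepsilon/(2d)$ with $\sum_kw_k\le\varepsilon$, and a subspace $V\subset L^2(P)$ of dimension $m\le\varepsilon n$ such that*

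$$\operatorname{dist}(f_\theta,V)^2\le\sum_kw_k\theta_k^2\qquad\text{for all }\theta\in\mathbb R^d.\tag{4}$$

*In particular, $\Sigma\preceq W+\Lambda$, where $W=\operatorname{diag}(w)$ and $\Lambda\succeq0$ has rank at most $m$.*

*Proof.* Let $\Omega$ maximize $\log\det(I+n\Sigma^{1/2}\Omega\Sigma^{1/2})$ over $\Omega\succeq0$ with $\Omega_{kk}\le1$. Put $\Xi=n\Sigma^{1/2}\Omega\Sigma^{1/2}$ and $D=\operatorname{tr}\Xi(I+\Xi)^{-1}$. The program is concave and strictly feasible. Its optimality conditions give a diagonal matrix $W_0$ with

$$\Sigma^{1/2}(I+\Xi)^{-1}\Sigma^{1/2}\preceq W_0,\qquad\operatorname{tr}W_0=D/n .$$

At most $2D$ eigenvalues of $\Xi$ exceed $1$. Let $V$ correspond to their eigenspace under the isometry $f_\theta\mapsto\Sigma^{1/2}\theta$. Then $\operatorname{dist}(f_\theta,V)^2\le2\theta^\top W_0\theta$. Set $\varepsilon=(4D+1)/n$ and $w_k=2(W_0)_{kk}+\varepsilon/(2d)$.

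It remains to bound $D$. Take the prior $\theta\sim\mathcal N(0,\Omega/L)$ and Gaussian noise. By operator convexity of the inverse, the Bayes risk is at least

$$n^{-1}\operatorname{tr}\Xi(LI+\Xi)^{-1}\ge D/(nL).$$

On the other hand, clipping a near-minimax estimator shows that the Bayes risk is at most

$$\mathcal R^\star+\mathbb E\big[(1+\|\theta\|_\infty)^2;\ \|\theta\|_\infty>1\big]\le\mathcal R^\star+1/n .$$

With (3), this gives $\varepsilon\le CL\mathcal R^\star$. □

**Conventions for A.2–A.5.** Multiply $\varepsilon$ and $w$ by $5$. Lemma 6 then holds with the reduced sizes $n,N$ of Section 3.2, which we use in these subsections. Let $A\ge1$ be the smallest power of two with $A^5\ge d/(\varepsilon N)$, and put $p=A^2\varepsilon$. Then $A\le2d$ and

$$d/N\le pA^3,\qquad p\le\varepsilon+4\varepsilon^{3/5}(d/N)^{2/5}.\tag{5}$$

It suffices to prove Theorem 1 with remainder $\tilde O(p)$. The risk never exceeds $4$, so we may assume $p\le1$. This implies $A^2\le n$.

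### A.2 Inputs Outside the Hard Set

**Lemma 7 (Easy inputs).** *We have $\mathbb E\dim E=\tilde O(pn)$ and $\mathbb EP(\mathcal H)=\tilde O(pA)$. With probability at least $1-N^{-2}$, there is a subspace of $\mathbb R^{\mathcal T\setminus\mathcal H}$ of dimension at most $m+2\dim E$ that is within squared Euclidean distance $CLpN$ of the restriction of every $f\in\mathcal F$.*

*Proof.* Let $n'=\lceil n/A\rceil\le2n/A$. Each vector added in Step 1 at least doubles $\det(I+A^3\sum_{\rm added}\phi\phi^\top)$. Including the other scanned vectors only increases this determinant. Jensen's inequality and Lemma 6 give

$$(\log2)\,\mathbb E\dim E\le\log\det(I+n'A^3\Sigma)\le m\log(1+n'A^3)+n'A^3\varepsilon=\tilde O(pn).$$

The spans increase, so each scanned point is added with probability at least $\mathbb EP(\mathcal H)$. Hence $\mathbb EP(\mathcal H)\le\mathbb E\dim E/n'=\tilde O(pA)$.

Condition on the first block, and let $P_E$ be the projection onto $E$. The vector $\zeta=(I-P_E)\phi\,\mathbf 1_{\mathcal H^c}$ has $\|\zeta\|^2\le A^{-3}$. Also $(I-P_E)W(I-P_E)\preceq2W+2P_EWP_E$. By (2),

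$$\sum_{i\in\mathcal T}\zeta_i\zeta_i^\top\preceq W'+\Lambda',\qquad W'=C(NW+LA^{-3}I),\qquad\operatorname{rank}\Lambda'\le m+\dim E .$$

So the matrix with rows $\zeta_i^\top W'^{-1/2}$ has at most $m+\dim E$ singular values above $1$. Each vector $(\langle\theta,\zeta_i\rangle)_i$ is within squared distance $\theta^\top W'\theta$ of their left singular space. For $\|\theta\|_\infty\le1$, this is at most $CLpN$ by (5). The remaining part $\langle\theta,P_E\phi\rangle$ ranges over at most $\dim E$ further dimensions. □

### A.3 The Truncated Readout

Condition on the first block. In this subsection only, replace $\phi$ by $\phi\mathbf 1_{\mathcal H}$ and $V$ by $\mathbf 1_{\mathcal H}V$. This preserves (4). Let $\Pi$ be the projection onto $V$, and put $r_k=\phi_k-\Pi\phi_k$ and $\ell_k=\mathbb E\phi_k$. For all $h\in L^2(P)$,

$$\|r_k\|^2\le w_k,\qquad\sum_k\frac{\langle h,r_k\rangle^2}{w_k}\le\|h\|^2,\qquad\sum_{k:\,\ell_k>0}\frac{\|\Pi\phi_k\|^2}{\ell_k}\le m.\tag{6}$$

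The first two statements follow from (4) and its dual form. For the third, Jensen's inequality gives $\|\sum_kc_k\phi_k\|^2\le\sum_kc_k^2\ell_k$. Dually, $\sum_k\langle h,\phi_k\rangle^2/\ell_k\le\|h\|^2$, and we sum this over an orthonormal basis of $V$.

**Lemma 8 (Truncation).** *With probability at least $1-N^{-2}$ over the second block, $\mathbb E_X\tilde\phi_k\le q_k$ for all $k$. On this event, $\mathbb E_X\|\phi-\tilde\phi\|_1\le CLp$. Averaged over both blocks, $\mathbb EQ=\tilde O(pA)$.*

*Proof.* The function $b\mapsto\mathbb E\min\{\phi_k,b\}/b$ is continuous, nonincreasing and tends to zero. We need its value at $b_k$ to be at most $L/N$. This is automatic if it holds at $A^{-2}$. Otherwise, let $b^*$ be a point where the value equals $L/N$. The sum $\sum_i\min\{\phi_k(X_i),b^*\}/b^*$ has mean $L$ and terms in $[0,1]$. It is at least $L/2\ge1$ with probability at least $1-e^{-L/8}$, and then $b_k\ge b^*$. A union bound proves the first claim.

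Put $e_k=\mathbb E(\phi_k-b_k)_+$ and $\beta_k=\max\{A^{-2},N\ell_k/(2L)\}$. We claim that $e_k\le2\|\phi_k\|^2/\beta_k$.

- If $\ell_k\le2q_k$, then $b_k\ge\beta_k$, and $e_k\le\|\phi_k\|^2/b_k$.
- If $\ell_k>2q_k$, then $\beta_k=N\ell_k/(2L)$. Since $P(\phi_k>b_k)\le L/N$, we have $\ell_k\le2e_k\le2\|\phi_k\|\sqrt{L/N}$. Therefore $e_k\le\ell_k\le4L\|\phi_k\|^2/(N\ell_k)$.

Now split $\|\phi_k\|^2=\|r_k\|^2+\|\Pi\phi_k\|^2$ and use (6):

$$\sum_ke_k\le2A^2\varepsilon+4Lm/N\le CLp .$$

Finally, $\mathbb EQ=L\{d/(A^2N)+\mathbb EP(\mathcal H)\}=\tilde O(pA)$ by (5) and Lemma 7. □

Condition also on the second block, assume the event of Lemma 8, and write $\Gamma=\mathbb E\psi\psi^\top$. Inequality (4) need not hold for $\tilde\phi$. We control $\Gamma$ through the entrywise bound $0\le\tilde\phi\le\phi$ and the following fact.

**Lemma 9 (Eigenvalues near low rank).** *Let a square matrix $T$ have spectral radius at most $1$, and suppose $\operatorname{rank}(T-\Delta)\le m$. Then its eigenvalues satisfy*

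$$\sum_j|\lambda_j|^2\le2m\log(1+\|T\|_{\rm op}^2)+2\|\Delta\|_F^2 .$$

*Proof.* Let $\sigma_j$ be the singular values in decreasing order. Weyl (1949) showed that $\sum_jF(|\lambda_j|)\le\sum_jF(\sigma_j)$ whenever $F(e^t)$ is increasing and convex in $t$. Take $F(x)=\log(1+x^2)$, which is at least $x^2/2$ on $[0,1]$. The terms with $j>m$ contribute at most $\sum_{j>m}\sigma_j^2\le\|\Delta\|_F^2$. □

**Lemma 10 (Frobenius norm).** $\|\Gamma\|_F^2=\tilde O(\varepsilon N)$.

*Proof.* Let $T_{kl}=\langle\tilde\phi_k,\phi_l\rangle/q_k$. This matrix is nonnegative with row sums at most $1$, so its spectral radius is at most $1$. Entrywise domination gives

$$\|\Gamma\|_F^2=\sum_{k,l}\frac{\langle\tilde\phi_k,\tilde\phi_l\rangle^2}{q_kq_l}\le\sum_{k,l}T_{kl}T_{lk}=\operatorname{tr}T^2\le\sum_j|\lambda_j(T)|^2 .$$

The similar matrix $T'=W^{1/2}TW^{-1/2}$ has $\|T'\|_{\rm op}^2\le2d^2$, because $w_k/w_l\le2d$. It differs from a matrix of rank at most $m$ by

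$$\Delta_{kl}=\frac{\sqrt{w_k}}{q_k}\cdot\frac{\langle\tilde\phi_k,r_l\rangle}{\sqrt{w_l}} .$$

By (6) and $\|\tilde\phi_k\|^2\le b_kq_k$, we have $\|\Delta\|_F^2\le\sum_kw_kb_k/q_k\le\varepsilon N$. Apply Lemma 9 to $T'$ and use $m\le\varepsilon N$. □

The Frobenius bound permits about $pN$ eigenvalues above $1/A$. The labels can pay for only about $pn$ of them. The next lemma removes the excess by discarding few inputs.

**Lemma 11 (Few large eigenvalues).** *There is a set $B$ with $P(B^c)\le CLp$ such that $\Gamma_B=\mathbb E[\psi\psi^\top\mathbf 1_B]$ has at most $\tilde O(pn)$ eigenvalues above $CL/A$.*

*Proof.* We first give a halving step. Let $\Theta\subset\mathbb R^d$ be a subspace of dimension $D$, with projection $P_\Theta$. Let $z_k$ be the $k$th column of $P_\Theta$ divided by $\sqrt{q_k}$. Put $v_k=z_k/\|z_k\|$, with $v_k=0$ if $z_k=0$. Define

$$F(x)=\sum_k\phi_k(x)v_kv_k^\top,\qquad h(x)=\sum_k\tilde\phi_k(x)\|z_k\|^2 .$$

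Then $F\succeq0$, $\operatorname{tr}F\le1$ and $\mathbb Eh\le D$. For $u\in\Theta$, Cauchy–Schwarz and $\tilde\phi\le\phi$ give

$$\langle u,\psi(x)\rangle^2\le h(x)\,u^\top F(x)u.\tag{7}$$

Apply $\Pi$ entrywise and write $F=\Pi F+F^\perp$. The values of $\Pi F$ lie in a space of matrices of dimension at most $m$. By (4), $\mathbb E\|F^\perp\|_F^2\le\varepsilon$. So the set $B_\Theta=\{x:\|F^\perp(x)\|_F\le1/A\}$ has $P(B_\Theta^c)\le p$.

Choose a maximal orthonormal family $u_1,\dots,u_J\in\Theta$ for which there are points $x_j\in B_\Theta$ with $u_j^\top F(x_j)u_j>2/A$. If $J\ge1$, consider $T_{ij}=u_j^\top F(x_i)u_j$. This matrix is nonnegative, has row sums at most $1$, and has $\|T\|_{\rm op}^2\le d$. It is within squared Frobenius distance $J/A^2$ of a matrix of rank at most $m$. Lemma 9 yields

$$\frac{4J}{A^2}\le\frac{(\operatorname{tr}T)^2}{J}\le\sum_j|\lambda_j(T)|^2\le2m\log(1+d)+\frac{2J}{A^2}.$$

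Thus $J\le pn\log(1+d)$.

Let $\Theta'$ be the orthogonal complement of the $u_j$ in $\Theta$. By maximality and (7), $\|P_{\Theta'}\psi\|^2\le2h/A$ on $B_\Theta$. The compression of $\Gamma_{B_\Theta}$ to $\Theta'$ therefore has trace at most $2D/A$, and at most $D/2$ of its eigenvalues exceed $4/A$. We have split $\Theta$ into three orthogonal parts:

1. a space of dimension at most $pn\log(1+d)$;
2. a space on which the quadratic form of $\Gamma_{B_\Theta}$ is at most $4/A$ on unit vectors;
3. a space of dimension at most $D/2$.

Start with $\Theta=\mathbb R^d$ and recurse on the third part. This takes at most $CL$ rounds. Let $B$ be the intersection of the sets $B_\Theta$. By Cauchy–Schwarz, the form of $\Gamma_B$ is at most $CL/A$ on unit vectors in the sum of the second parts. That sum has codimension $\tilde O(pn)$. □

### A.4 The Gram Matrix on the Pool

Put $\lambda=1/A$. Write $\psi=\psi^++\psi^-$, where $\psi^+$ is the projection of $\psi$ onto the eigenvectors of $\Gamma$ with eigenvalue at least $\lambda$. Let $G^\pm$ be the Gram matrices of $\psi^\pm$ on the pool, and let $H^-$ be $G^-$ with its diagonal set to zero. Define

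$$B_0=\{x:\psi(x)^\top\Gamma\psi(x)\le\lambda^2N\},\qquad S^*=\Big\{i\in\mathcal T:\ X_i\in B\cap B_0,\ \sum_j(H^-_{ij})^2\le\lambda^2N^2\Big\}.$$

These sets are used only in the analysis.

**Lemma 12 (Diagonal deletion).** *We have $\mathbb E|\mathcal T\setminus S^*|=\tilde O(pN)$. With probability at least $1-C/N$,*

$$G^+_{S^*}\ \preceq\ H_{S^*}+2L\lambda N\,I\ \preceq\ \Lambda^*+CL\lambda N\,I\tag{8}$$

*for some $\Lambda^*\succeq0$ of rank $\tilde O(pn)$.*

*Proof.* We have $\mathbb E\psi^\top\Gamma\psi=\|\Gamma\|_F^2$ and $\mathbb E\sum_j(H^-_{ij})^2\le N\|\Gamma\|_F^2$. The first claim follows from Markov's inequality and Lemmas 10 and 11.

We next bound $H^-_{S^*}$. Fix a set $U$ of pool indices. For $j\notin U$, the vectors $\zeta_j=\Gamma^{1/2}\psi^-(X_j)\mathbf 1_{B_0}(X_j)$ satisfy $\|\zeta_j\|^2\le\lambda^2N$ and $\mathbb E\zeta_j\zeta_j^\top\preceq\lambda^2I$. By (2), their Gram matrix has norm at most $CL\lambda^2N$.

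Condition on these points and set

$$z(x)=\big(\langle\psi^-(x),\psi^-(X_j)\rangle\mathbf 1_{B_0}(X_j)\big)_{j\notin U}.$$

Then $\mathbb E_Xzz^\top$ is exactly that Gram matrix. Apply (2) to $z(X_i)\mathbf 1\{\|z(X_i)\|\le\lambda N\}$ for $i\in U$. Every $i\in U\cap S^*$ passes this truncation. Hence, with probability at least $1-2N^{-2}$, the block of $H^-$ with rows $U\cap S^*$ and columns $S^*\setminus U$ has norm at most $C\sqrt L\,\lambda N$.

The matrix $H^-_{S^*}$ is four times the average of these blocks over all $U$, after padding with zeros. Every block has norm at most $\lambda N\sqrt{N+1}$. By Markov's inequality, the fraction of sets $U$ violating the sharper bound is at most $1/N$, except with probability $2/N$. Therefore

$$\|H^-_{S^*}\|_{\rm op}\le C\sqrt L\,\lambda N\le L\lambda N .$$

On $B_0$ we have $\|\psi^+\|^2\le\lambda N$. Since $H=G^+-\operatorname{diag}G^++H^-$, the left inequality in (8) follows, as does $H_{S^*}\preceq G^+_{S^*}+L\lambda NI$. Finally, apply (2) to $\psi^+\mathbf 1_{B\cap B_0}$ and use Lemma 11. This shows that $G^+_{S^*}$ has at most $\tilde O(pn)$ eigenvalues above $CL\lambda N$, which gives the right inequality. □

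### A.5 Aggregation and Proof of Theorem 1

**Lemma 13 (Aggregation).**

$$\mathbb E\|\hat g-g\|^2\le\mathbb E\min_{v}\Big\{3\|v-g\|_{\mathcal T}^2+\frac{12}{n}\log\frac1{\rho(v)}\Big\}.$$

*Proof.* Condition on the covariates and on $\rho$. Write $\delta_i=v_i-g(X_i)\in[-2,2]$ and

$$\Psi_t=\sum_v\rho(v)\exp\Big\{\sum_{i\le t}\big(\xi_i\delta_i/2-\delta_i^2/4\big)\Big\}.$$

Given the earlier labels, the mean of $\Psi_t/\Psi_{t-1}$ is at most $\mathbb E_{\rho_t}e^{-\delta_t^2/8}\le1-\mathbb E_{\rho_t}\delta_t^2/12$. For any candidate $v^*$, Jensen's inequality gives

$$\log\rho(v^*)-\tfrac14\sum_{t\le n}(v^*_t-g(X_t))^2\le\mathbb E\log\Psi_n\le-\tfrac1{12}\sum_{t\le n}\mathbb E\,\mathbb E_{\rho_t}\delta_t^2 .$$

Let $v^*$ be the minimizer in the statement, with ties broken at random, and average over the covariates and $\rho$. By exchangeability of the pool, $\mathbb E(v_t^*-g(X_t))^2=\mathbb E\|v^*-g\|_{\mathcal T}^2$. Since $\rho_t$ uses only the labels before $t$, we may also exchange point $t$ with the query in the last sum. Convexity of the square finishes the proof. □

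*Proof of Theorem 1.* Fix $f=f_\theta\in\mathcal F$. The events of Lemmas 7, 8 and 12 hold together with probability at least $1-C/N$. Work on their intersection. Let $S_0$ be the set of hard points in $S^*$, and let $j^*$ be the number of other hard points in the pool.

*Some element of $\mathcal C(A,j^*)$ is close to $f$.* Put $\tilde\theta_k=\theta_k\sqrt{q_k}$, so that $\|\tilde\theta\|_2^2\le Q$, and let $f^+=\langle\tilde\theta,\psi^+\rangle$. The vector $y$ of values of $f^+$ on $S_0$ satisfies $yy^\top\preceq QG^+_{S_0}$. By (8), it satisfies (1). So the vector $v^\circ$ that equals $\operatorname{clip}(f^+)$ on $S_0$ and $f$ elsewhere belongs to $\mathcal C(A,j^*)$. Moreover, $\|v^\circ-f\|_{\mathcal T}\le\|f^+-f\mathbf 1_{\mathcal H}\|_{\mathcal T}$, and Lemma 8 gives

$$\|f^+-f\mathbf 1_{\mathcal H}\|^2\le2\|\langle\tilde\theta,\psi^-\rangle\|^2+2\,\mathbb E_X\|\phi\mathbf 1_{\mathcal H}-\tilde\phi\|_1\le2\lambda Q+CLp .$$

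The right side has expectation $\tilde O(p)$.

*The set $\mathcal C(A,j^*)$ has a small cover.* Take any element, with witnesses $(S,y)$. Restrict (1) to $S'=S\cap S_0$ and use (8):

$$y_{S'}y_{S'}^\top\preceq Q\big(\Lambda^*_{S'}+CL\lambda N\,I\big).$$

Testing against vectors in the kernel of $\Lambda^*_{S'}$ shows that $y_{S'}$ is within squared distance $CL\lambda NQ$ of the range of $\Lambda^*_{S'}$. This range is contained in the restriction to $S'$ of the range of $\Lambda^*$. At most $2j^*$ hard points lie outside $S'$.

Combining this with Lemma 7 gives one subspace $\mathcal L\subset\mathbb R^{\mathcal T}$ such that all of $\mathcal C(A,j^*)$ is within $\|\cdot\|_{\mathcal T}$-distance $\eta_0$ of $\operatorname{clip}(\mathcal L)$, where

$$\dim\mathcal L\le\tilde O(pn)+2\dim E,\qquad\eta_0^2=C\big(Lp+L\lambda Q+j^*/N\big).$$

The $O(N^2)$ hyperplanes $v_i=l/N$, for integers $|l|\le N$, cut $\mathcal L$ into at most $e^{CL\dim\mathcal L}$ cells. Hence $\mathcal C(A,j^*)$ has an $(\eta_0+1/N)$-cover of that size. Round this radius up to the grid, or use radius $1$ if that is smaller. We obtain a candidate $v$ with

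$$\|v-v^\circ\|_{\mathcal T}\le\eta_0+2/N,\qquad\log(1/\rho(v))\le CL(1+\dim\mathcal L).$$

*Conclusion.* Outside the good event, take for $v$ the single center of a cover of radius $1$. Lemmas 7, 8 and 12, with $1/N\le1/n\le p$, then give

$$\mathbb E\|v-f\|_{\mathcal T}^2=\tilde O(p),\qquad\mathbb E\log(1/\rho(v))=\tilde O(pn).$$

Insert $\|v-g\|_{\mathcal T}^2\le2\|f-g\|_{\mathcal T}^2+2\|v-f\|_{\mathcal T}^2$ into Lemma 13. The theorem follows from (5) and $\varepsilon\le CL\mathcal R^\star$. □

### A.6 Sparse Routing

*Proof of Theorem 2.* Theorem 1 of Mourtada & Rosasco (2022) applies to a well-specified model with $\|\phi\|_2\le1$ and noise variance at most $1$. For our penalty it bounds the risk by

$$4\inf_{\theta'}\Big\{\|f_{\theta'}-g\|^2+\frac{\|\theta'\|_2^2}{n}\Big\}+\frac2n\operatorname{tr}\Sigma(\Sigma+I/n)^{-1}.$$

Since $\phi$ has at most $2s$ nonzero entries, $\Sigma\preceq2s\operatorname{diag}\Sigma$. Put $\kappa=\sum_k\min\{2s\Sigma_{kk},1/n\}$. Let $\theta'$ keep the true coefficients where $2s\Sigma_{kk}>1/n$ and vanish elsewhere. This shows that the infimum is at most $\kappa$. By monotonicity, the second term is at most $2\kappa$. The risk is therefore at most $6\kappa$. On the other hand, (3) gives

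$$\mathcal R^\star\ge\sum_k\frac{\Sigma_{kk}}{2sn\Sigma_{kk}+10}\ge\frac{\kappa}{22s}.\qquad\square$$

### A.7 Lower Bounds

We need one upper bound on the oracle risk. Suppose every $f\in\mathcal F$ is within squared distance $a$ of a fixed $D$-dimensional space. Estimate the coefficients in an orthonormal basis of that space by sample means. Since $\mathbb E[Z^2\mid X]\le2$, this gives

$$\mathcal R^\star\le a+2D/n.\tag{9}$$

*Proof of Theorem 3.* For a small universal $c_1$, let

$$t=\big\lfloor c_1\min\{s,\ 1/\varepsilon,\ (K/(\varepsilon N))^{2/5}\}\big\rfloor .$$

It suffices to prove the bound $c(1+t)\varepsilon$.

Suppose first that $t$ is below a large universal constant. Take $k=\lfloor\varepsilon n/2\rfloor$ equally likely inputs, each routed to its own expert with output $1$. By (3) and (9), $k/(n+10k)\le\mathcal R^\star\le\varepsilon$. This proves the bound $c\varepsilon$. From now on $t$ is large.

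*Construction.* Put $K'=K-1$. An input is either a subset $x\subset[K']$ or a special symbol $\circ$. All experts output $0$. On a subset $x$, the router gives weight $1/(4t)$ to each of the first $\min\{|x|,4t-1\}$ elements of $x$, and the remaining weight to expert $K$. The symbol $\circ$ is routed to expert $K$. This teacher is top-$s$. Set

$$p=\frac{t\varepsilon}{100},\quad M=\lceil t\varepsilon N\rceil,\quad\alpha=\frac1{4M},\quad\gamma=\frac{4Mt}{K'},\quad\beta=\frac{2t}{(1-\gamma)K'} .$$

We have $Mt^{3/2}/K\le2c_1^{5/2}$. In particular, $\gamma\le1/2$ and $\beta\le4t/K'\le1/2$.

Draw independent types $\tau_1,\dots,\tau_{K'}$, each equal to $0$ with probability $\gamma$ and otherwise a uniform sign. Under $P_\tau$, the input is $\circ$ with probability $1-p$. Otherwise it is a *subset draw* $(X,u)$, of which only $X$ is observed. Here $u$ is a uniform sign, and $X$ contains each $k$ independently:

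- with probability $\alpha$ if $\tau_k=0$;
- with probability $\beta$ if $\tau_k=u$;
- never if $\tau_k=-u$.

The residual is $g=\sum_{k\le K'}\tau_k\pi_k\in\mathcal F$.

Averaged over $\tau$, the size $|X|$ of a subset draw is binomial with mean $2t$. The number of its elements of nonzero type is binomial with mean $t$. Chebyshev's inequality gives

$$\mathbb E\big(u\,g(X)-1/4\big)^2\le\frac1{16t}+\mathbb P(|X|\ge4t)\le\frac1t.\tag{10}$$

*Oracle risk.* Call $\tau$ good if $\mathbb E[|X|\mid\tau]\le200t$ for a subset draw. This has probability at least $0.99$. Adding or removing one element of $x$ changes any $f\in\mathcal F$ by at most $1/(2t)$. For good $\tau$, the Efron–Stein inequality gives $\mathbb E_u\operatorname{Var}(f(X)\mid u,\tau)\le50/t$. Taking conditional expectations given the input shows that $f$ is within squared distance $50p/t$ of the span of

$$\mathbf 1_{X=\circ},\qquad\mathbf 1_{X\ne\circ},\qquad\mathbb E[u\mid X,\tau]\,\mathbf 1_{X\ne\circ}.$$

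By (9), $\mathcal R^\star\le\varepsilon/2+6/n\le\varepsilon$.

*Reduction to guessing a sign.* With probability at least $0.99$, the sample contains at most $M$ subset draws. On that event it can be generated from independent randomness and $\mathcal D=(X_i,u_i,Z_i)_{i\le M}$, a list of $M$ labeled subset draws with their signs revealed. For a fresh subset draw $(X,u)$, we will show that

$$I(u;X,\mathcal D)\le\frac{CM^2t^3}{K^2}+\frac1{2t}.\tag{11}$$

For small $c_1$ and large $t$, Pinsker's inequality then implies that every guess of $u$ fails with probability at least $0.4$. By (10), with probability at least $0.4-0.02-64/t\ge1/4$, the vector $\tau$ is good, $u\hat g(X)\le0$, and $ug(X)\ge1/8$. Some good $\tau$ therefore has risk at least $p/256$, as required.

*Information in the labels.* Let $O_j=(X_j,u_j)$, $j\le2M$, be subset draws that are independent given $\tau$, and let $\mathbf Z=(Z_1,\dots,Z_M)$. For every $j>M$,

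$$I(u;X,\mathcal D)\le I(u_j;X_j\mid O_{<j})+I(u_j;\mathbf Z\mid X_j,O_{<j}).$$

By the chain rule and data processing, the last terms sum over $M<j\le2M$ to at most $I(\tau;\mathbf Z\mid O_{\le M})$. Comparing the law of each $Z_i$ with $\mathcal N(u_i/4,1)$ and using (10) bounds this by $M/(2t)$. So for some $j$ the last term is at most $1/(2t)$.

*Information in the covariates.* Given $O_{<j}$, the types are independent. Given also $u_j=\pm1$, the coordinates of $X_j$ are therefore independent Bernoulli variables, with parameters $\nu_k^\pm\le1/2$. Bounding relative entropy by the chi-squared divergence gives

$$I(u_j;X_j\mid O_{<j})\le\sum_k\mathbb E\frac{(\nu_k^+-\nu_k^-)^2}{\nu_k^++\nu_k^-}.$$

Fix $k$ and condition on the earlier signs, of which $J_+$ are positive and $J_-$ negative. For $h\subset[j-1]$ and $\sigma\in\{0,+,-\}$, let $\omega_\sigma(h)$ be the probability that $k$ has type $\sigma$ and belongs to exactly the earlier draws indexed by $h$. The contribution of $k$ equals

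$$\sum_h\frac{\beta^2(\omega_+-\omega_-)^2}{2\alpha\omega_0+\beta(\omega_++\omega_-)}.$$

We bound it in three parts.

- For $h=\emptyset$, we have $|\omega_+-\omega_-|\le\beta|J_+-J_-|\max\omega_\pm$. The term is at most $\beta^3(J_+-J_-)^2$, whose mean is at most $2M\beta^3$.
- For $|h|=1$, we have $|\omega_+-\omega_-|\le\beta$ and $\omega_0\ge\gamma\alpha/2$. These terms total at most $2M\beta^4/(\gamma\alpha^2)=8M^2\beta^4K'/t$.
- For $|h|\ge2$, each term is at most $\beta(\omega_++\omega_-)$. These terms total at most $\beta(2M\beta)^2$.

Multiplying by $K'$ and using $\beta\le4t/K'$ proves (11). □

*Proof of Corollary 4.* For the upper bound, use the best of Theorem 1, Theorem 2 and $\hat g=0$, together with $\mathcal R^\star\ge1/(n+10)$. For the lower bound, apply Theorem 3 with $\varepsilon=C/n$. If $n<C$ or $K<C$, then $v$ is bounded by a constant, and $\mathsf V\ge1$ because the oracle can simulate unlabeled data. □

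*Proof of Proposition 5.* Use the construction above with $\gamma=0$ and

$$t=\big\lfloor c_1\min\{s,\ 1/\varepsilon,\ \sqrt{K/(\varepsilon N)}\}\big\rfloor .$$

Then $M\beta\le Cc_1^2$. The case of small $t$, inequality (10) and the oracle bound are unchanged.

Every expert appearing in $X_i$ now has type $u_i$. Thus the labels carry no information about $\tau$ beyond $O_{\le M}$. Taking $j=M+1$, we have

$$\sum_k\mathbb E|\nu_k^+-\nu_k^-|=K'\beta\,\mathbb E\sum_h|\omega_+-\omega_-|\le2t\cdot2M\beta .$$

An estimator with values in $\mathcal F$ has the form $\hat g=\sum_k\hat a_k\pi_k$ with $|\hat a_k|\le1$. On a subset draw it differs from

$$\hat a_K+\frac1{4t}\sum_{k\in X}(\hat a_k-\hat a_K)$$

by at most $(|X|-4t+1)_+/(2t)$, whose mean is at most $t^{-1/2}$. Hence any such estimator based on $\mathcal D$ has $\mathbb E[u\hat g(X)]\le M\beta+t^{-1/2}$. By (10), $\mathbb E[ug(X)]\ge1/4-t^{-1/2}$.

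Discarding the two exceptional events, of total probability at most $0.02$, leaves the expectation of $u(g-\hat g)$ at least $1/8$. By Jensen's inequality, some good $\tau$ has risk at least $p/64$. □
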